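\documentclass[letterpaper]{article}

\usepackage[T1]{fontenc}
\usepackage{charter}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[numbers]{natbib}
\usepackage{parskip}
\usepackage{hyperref}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\renewcommand{\epsilon}{\varepsilon}
\DeclareMathOperator{\proj}{proj}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\begin{center}
 {\Large A Short Proof of the Convergence Rate\\ of a Haugazeau-Like Projection Method}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{5mm}

\begin{center}
\begin{minipage}{0.85\textwidth}
\begin{center}
 \textbf{Abstract}
\end{center}
\vspace{3mm}
{\small The Haugazeau-like algorithm computes the projection onto a sublevel set of a convex function by repeatedly projecting onto the intersection of two halfspaces. Combettes and Pokutta gave an explicit convergence rate for it under Slater's condition. Their proof draws on the convergence theory of the algorithm and on an error bound, and then solves a nonlinear recurrence. In this note, we derive the rate from the definition of the algorithm in three steps: Pythagoras' inequality, a comparison with one explicit feasible point, and a telescoping sum. The leading constant is also halved.}
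\end{minipage}
\end{center}

\section{Introduction}

We study the projection problem
\begin{align}
 \min_{x\in\mathcal{C}}\|x-y\|,
 \quad\text{where}\quad
 \mathcal{C}=\{x\in\mathbb{R}^n\mid g(x)\leq0\},\label{pb}
\end{align}
$y\in\mathbb{R}^n$, and $g\colon\mathbb{R}^n\to\mathbb{R}$ is a differentiable convex function with a \emph{Slater point}, i.e., a point $\hat{x}$ such that $g(\hat{x})<0$. The Haugazeau-like algorithm \cite{haugazeau68,combettes00} approaches the solution $x^*$ from $x_0=y$ using only values and gradients of $g$. In their comparison of linear minimizations and projections, Combettes and Pokutta \cite[Thm.~3.1]{cp21} showed that its iterates satisfy, for all $t\in\mathbb{N}$,
\begin{align}
 \|x^*-x_0\|^2-\|x_t-x_0\|^2
 &\leq\frac{\max\{8\rho^2,2\}\|x_0-x^*\|^2}{t+2},\label{cp:1}\\
 \|x_t-x^*\|
 &\leq\frac{\max\{2\sqrt{2}\rho,\sqrt{2}\}\|x_0-x^*\|}{\sqrt{t+2}},\label{cp:2}
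\end{align}
and that the constant
\begin{align}
 \rho=\frac{1}{-g(\hat{x})}\sup_{t\in\mathbb{N}}\|\nabla g(x_t)\|\|x_t-\hat{x}\|\label{rho}
\end{align}
is finite. This theorem is the source of their complexity bound for projections onto the $\ell_p$-ball.

\paragraph{Contributions.} We give a short proof of the whole theorem, under the same assumptions and with $4\rho^2$ in place of $8\rho^2$. It shows that the left-hand side of~\eqref{cp:1}, multiplied by $(t+2)^2$, grows by at most a constant per iteration, so there is no recurrence to solve. No property of the algorithm and no error bound is quoted. The only prerequisites are the two textbook facts stated in Section~\ref{sec:notation}.

\section{Preliminaries}

\subsection{Notation and definitions}
\label{sec:notation}

Throughout, $\mathbb{N}=\{0,1,\ldots\}$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean scalar product and norm, and $\proj(a,\mathcal{S})$ is the point of a nonempty closed convex set $\mathcal{S}$ nearest to $a$. For $a,b\in\mathbb{R}^n$, let
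\begin{align}
 H(a,b)
 &=\{x\in\mathbb{R}^n\mid\langle x-b,a-b\rangle\leq0\}\nonumber\\
 &=\{x\in\mathbb{R}^n\mid\|x-b\|^2\leq\|x-a\|^2-\|b-a\|^2\}.\label{H}
\end{align}
The second form, Pythagoras' inequality, comes from expanding $\|(x-b)-(a-b)\|^2$. We use the characterization of projections \cite[Thm.~3.16]{bc17}, in the form
\begin{align}
 \mathcal{S}\subset H(a,\proj(a,\mathcal{S})),\label{obtuse}
\end{align}
and the fact that a differentiable convex function on $\mathbb{R}^n$ has a continuous gradient \cite[Cor.~25.5.1]{rockafellar70}.

\subsection{The Haugazeau-like algorithm}
\label{sec:alg}

Algorithm~\ref{hgz} is the single-constraint case of \cite[Alg.~6.5]{combettes00}, as used in \cite{cp21}.

\begin{algorithm}[h]
\caption{Haugazeau-like algorithm}
\label{hgz}
\begin{algorithmic}[1]
\REQUIRE $x_0=y\in\mathbb{R}^n$.
\FOR{$t=0,1,\ldots$}
\STATE$z_t\leftarrow x_t-\displaystyle\frac{g(x_t)}{\|\nabla g(x_t)\|^2}\nabla g(x_t)$ if $g(x_t)>0$, else $z_t\leftarrow x_t$
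\STATE$x_{t+1}\leftarrow\proj(x_0,H(x_0,x_t)\cap H(x_t,z_t))$
\ENDFOR
\end{algorithmic}
\end{algorithm}

If $g(x_t)>0$, then $x_t$ does not minimize $g$, so $\nabla g(x_t)\neq0$. The point $z_t$ only serves to encode the linearized constraint:
\begin{align}
 H(x_t,z_t)=
 \begin{cases}
  \{x\in\mathbb{R}^n\mid g(x_t)+\langle x-x_t,\nabla g(x_t)\rangle\leq0\}&\text{if }g(x_t)>0\\
  \mathbb{R}^n&\text{otherwise.}
 \end{cases}\label{cut}
\end{align}
This set contains $\mathcal{C}$ because $g$ is convex.

Pang obtained a rate $\mathcal{O}(1/t)$ assuming a global error bound \cite[Thm.~4.8]{pang15}, and later assuming a Slater point \cite[Sec.~2]{pang18}. The second argument uses the optimality conditions at $x^*$, and its constant comes from a compactness argument. The explicit bounds~\eqref{cp:1}--\eqref{cp:2} are derived in \cite{cp21} from an error bound \cite[Thm.~7.12]{bb96}, two properties of the iterates \cite[Props.~3.1 and~5.2]{combettes00}, and a convergence theorem \cite[Cor.~30.9]{bc17}. All three analyses estimate the distance from $x_t$ to the halfspace supporting $\mathcal{C}$ at $x^*$ and arrive at a nonlinear recurrence, which is solved by a separate lemma in \cite{pang15,pang18} and by a two-case induction in \cite{cp21}.

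The proof below shares its first step with these works, and its other two steps adapt known ideas. Moving toward a Slater point to restore feasibility is the classical device behind the error bound of Robinson \cite{robinson75}; see also \cite{bb96}. We compare the resulting point with $x^*$ directly, which makes the supporting halfspace unnecessary. Telescoping with quadratic weights is familiar from the analysis of subgradient and other first-order methods \cite{lacoste12,bansal17}.

\section{Convergence analysis}

\subsection{The convergence rate}

Since $\max\{4\rho^2,2\}\leq\max\{8\rho^2,2\}$, Theorem~\ref{th} gives~\eqref{cp:1} and, after taking square roots,~\eqref{cp:2}.

\begin{theorem}
 \label{th}
 Let $g\colon\mathbb{R}^n\to\mathbb{R}$ be convex and differentiable, let $\hat{x}\in\mathbb{R}^n$ satisfy $g(\hat{x})<0$, and let $x^*$ be the solution to problem~\eqref{pb}. Then Algorithm~\ref{hgz} is well defined, the constant $\rho$ in~\eqref{rho} is finite, and for all $t\in\mathbb{N}$,
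 \begin{align}
  \|x_t-x^*\|^2
  \leq\|x^*-x_0\|^2-\|x_t-x_0\|^2
  \leq\frac{\max\{4\rho^2,2\}\|x_0-x^*\|^2}{t+2}.\label{rate}
 \end{align}
\end{theorem}

\begin{proof}
 By translating the space and multiplying $g$ by a positive constant, we may assume that $x_0=0$ and $g(\hat{x})=-1$. Write $d=\|x^*\|$, $\epsilon_t=d^2-\|x_t\|^2$, and $\delta_t=\|x_{t+1}-x_t\|$.

 \emph{Step 1: Pythagoras' inequality.} If $\mathcal{C}\subset H(0,x_t)$, as is trivial for $t=0$, then $x_{t+1}$ is the projection of $0$ onto a closed convex set containing $\mathcal{C}$, so $\mathcal{C}\subset H(0,x_{t+1})$ by~\eqref{obtuse}. Thus all iterates are defined, and $H(0,x_t)$ contains both $x^*$ and $x_{t+1}$. By~\eqref{H}, this means that
 \begin{align}
  \|x_t-x^*\|^2\leq\epsilon_t
  \quad\text{and}\quad
  \delta_t^2\leq\epsilon_t-\epsilon_{t+1}.\label{step1}
 \end{align}
 This proves the first inequality in~\eqref{rate}. It also gives $\|x_t\|\leq d$, so $\rho<+\infty$ by continuity of $\nabla g$.

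 \emph{Step 2: a feasible point.} Let $\lambda_t=\max\{g(x_t),0\}$ and $w_t=(x_t+\lambda_t\hat{x})/(1+\lambda_t)$. By convexity, $g(w_t)\leq(g(x_t)-\lambda_t)/(1+\lambda_t)\leq0$, so $d\leq\|w_t\|$. Since $x_{t+1}$ lies in the set~\eqref{cut}, the Cauchy-Schwarz inequality gives $\lambda_t\leq\|\nabla g(x_t)\|\delta_t$. Hence
 \begin{align}
  d-\|x_t\|
  \leq\|w_t-x_t\|
  \leq\lambda_t\|\hat{x}-x_t\|
  \leq\rho\delta_t,\label{step2}
 \end{align}
 and multiplying by $d+\|x_t\|\leq2d$ yields $\epsilon_t\leq2\rho d\delta_t$.

 \emph{Step 3: a telescoping sum.} By~\eqref{step1}, Step~2, and the inequality $4ab-b^2\leq4a^2$,
 \begin{align*}
  (t+3)^2\epsilon_{t+1}-(t+2)^2\epsilon_t
  &\leq(2t+5)\epsilon_t-(t+3)^2\delta_t^2\\
  &\leq4\rho d(t+3)\delta_t-(t+3)^2\delta_t^2
  \leq4\rho^2d^2.
 \end{align*}
 Summing from $\epsilon_0=d^2$ gives $(t+2)^2\epsilon_t\leq(4\rho^2t+4)d^2\leq\max\{4\rho^2,2\}(t+2)d^2$, which is the second inequality in~\eqref{rate}.
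\end{proof}

\begin{remark}
 \label{rem:max}
 The maximum in~\eqref{rate} can be replaced with $4\rho^2$. If $x_0\in\mathcal{C}$, then $x^*=x_0$ and the bound is $0$ either way. Otherwise, $-g(\hat{x})<g(x_0)-g(\hat{x})\leq\|\nabla g(x_0)\|\|x_0-\hat{x}\|$, so $\rho>1$. The gain of a factor $2$ over~\eqref{cp:1} is incidental: it can also be obtained by solving the recurrence of \cite{cp21} with \cite[Lem.~4.4(b)]{pang15}.
\end{remark}

\subsection{The \texorpdfstring{$\ell_p$}{lp}-ball}

For $p\in\left]1,+\infty\right[$, take $g=\|\cdot\|_p^p-1$ and $\hat{x}=0$, and write $d=\|y-x^*\|$. Each iteration then costs $\mathcal{O}(n)$ operations \cite[Sec.~3.3]{cp21}. By Theorem~\ref{th} and Remark~\ref{rem:max}, $\|x_t-x^*\|\leq\epsilon$ once $t\geq4\rho^2d^2/\epsilon^2$, which recovers the complexity $\mathcal{O}(n\rho^2d^2/\epsilon^2)$ reported in \cite[Tab.~1]{cp21}.

\begin{remark}
 The iterates are infeasible in general, but the proof supplies a feasible output. In the original coordinates, the point of Step~2 is $w_t=x_t/\max\{\|x_t\|_p^p,1\}$. For $T\geq1$, we have $\sum_{t=T}^{2T-1}\delta_t^2\leq\epsilon_T\leq4\rho^2d^2/T$ by~\eqref{step1} and Remark~\ref{rem:max}, so $\delta_t\leq2\rho d/T$ for some $t<2T$. For this $t$, the inequalities $\|x_t-y\|\leq d$ and~\eqref{step2} give
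 \begin{align*}
  0\leq\|w_t-y\|-d\leq\|w_t-x_t\|\leq\frac{2\rho^2d}{T}.
 \end{align*}
 Stopping as soon as $\|w_t-x_t\|\leq\epsilon$ therefore returns, within $2\lceil2\rho^2d/\epsilon\rceil$ iterations, a point of the $\ell_p$-ball whose objective value in problem~\eqref{pb} is within $\epsilon$ of the optimum.
\end{remark}

{\small
\begin{thebibliography}{99}

\bibitem{bansal17}
N.~Bansal and A.~Gupta.
\newblock Potential-function proofs for first-order methods.
\newblock \emph{arXiv preprint arXiv:1712.04581}, 2017.

\bibitem{bb96}
H.~H. Bauschke and J.~M. Borwein.
\newblock On projection algorithms for solving convex feasibility problems.
\newblock \emph{SIAM Review}, 38(3):367--426, 1996.

\bibitem{bc17}
H.~H. Bauschke and P.~L. Combettes.
\newblock \emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces}.
\newblock Springer, 2nd edition, 2017.

\bibitem{cp21}
C.~W. Combettes and S.~Pokutta.
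\newblock Complexity of linear minimization and projection on some sets.
\newblock \emph{arXiv preprint arXiv:2101.10040}, 2021.

\bibitem{combettes00}
P.~L. Combettes.
\newblock Strong convergence of block-iterative outer approximation methods for convex optimization.
\newblock \emph{SIAM Journal on Control and Optimization}, 38(2):538--565, 2000.

\bibitem{haugazeau68}
Y.~Haugazeau.
\newblock \emph{Sur les In\'equations Variationnelles et la Minimisation de Fonctionnelles Convexes}.
\newblock Th\`ese de doctorat, Universit\'e de Paris, 1968.

\bibitem{lacoste12}
S.~Lacoste-Julien, M.~Schmidt, and F.~Bach.
\newblock A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method.
\newblock \emph{arXiv preprint arXiv:1212.2002}, 2012.

\bibitem{pang15}
C.~H.~J. Pang.
\newblock First order constrained optimization algorithms with feasibility updates.
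\newblock \emph{arXiv preprint arXiv:1506.08247}, 2015.

\bibitem{pang18}
C.~H.~J. Pang.
\newblock Convergence rate of distributed Dykstra's algorithm with sets defined as level sets of convex functions.
\newblock \emph{arXiv preprint arXiv:1809.09512}, 2018.

\bibitem{robinson75}
S.~M. Robinson.
\newblock An application of error bounds for convex programming in a linear space.
\newblock \emph{SIAM Journal on Control}, 13(2):271--273, 1975.

\bibitem{rockafellar70}
R.~T. Rockafellar.
\newblock \emph{Convex Analysis}.
\newblock Princeton University Press, 1970.

\end{thebibliography}
}

\end{document}
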